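# Stable systems of mixed variational-like inequalities: the exact spectral region and the cost of a common step size in the linear case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $N$ mixed variational-like inequalities with linear kernels is called $m$-stable if, whatever its convex terms are, its solution is a $1/m$-Lipschitz function of the right-hand side in the sum norm. We show that the spectrum of a linear $m$-stable system lies in the parabolic region $\operatorname{Re}\sqrt\lambda\ge\sqrt m$, for every $N$, and that every interior point of this region occurs. For P-matrices this is a sharp dimension-free counterpart of Kellogg's eigenvalue theorem. We then consider linear $m$-stable systems of norm at most $Km$ with zero convex terms, and methods that use the same scalar coefficients in all components. The number of iterations such methods need, uniformly in $N$, to reach a fixed relative error $\varepsilon<1/2$ is $\exp(\Theta(\sqrt K))$. The upper bound is attained by an auxiliary problem algorithm with dyadic memory.

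*Mathematics subject classification:* 49J40, 47J20, 90C33, 15A42, 65F10.

*Keywords and phrases:* system of mixed variational-like inequalities, P-matrix, spectrum, auxiliary problems, iteration complexity.

## 1. Introduction

In 1985, Pang [14] treated a range of equilibrium problems as variational inequalities over product sets and studied iterations that solve one small problem for each component. Ceng and Yao [3] gave such an iteration for a system of $N$ mixed variational-like inequalities. All components use one step size $\rho$, and a diagonal dominance condition makes the iteration contract in the sum norm $\|x\|_*=\sum_i\|x_i\|$. Related conditions appear in the theory of non-Euclidean monotone operators [5] and in recent gain-matrix criteria [15].

Unique solvability requires much less than dominance. For linear complementarity problems it is equivalent to the P-matrix property [17], and uniform P-functions play a similar part in nonlinear problems [7]; see also [1]. Mathias and Pang [11] and Chen and Xiang [4] introduced constants that measure the stability of the solution. As for the spectrum, Kellogg [10] proved that the eigenvalues of an $N\times N$ P-matrix, $N\ge2$, satisfy
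$$|\arg\lambda|<\pi-\pi/N .$$
This is optimal for each $N$, but in the limit $N\to\infty$ it excludes only the half-line $(-\infty,0]$.

In the linear case, the hypothesis of Ceng and Yao has three consequences whose constants need not depend on $N$. The solution is stable, the spectrum lies in a right half-plane, and an iteration with a common step size converges geometrically. In this paper we ask how much of the last two is forced by the first alone.

We prove that stability with modulus $m$ confines the spectrum of a linear system to
$$\operatorname{Re}\sqrt\lambda\ \ge\ \sqrt m,$$
and that no smaller closed set will do (Theorems 3.1 and 3.2). If the norm is at most $Km$, this gives $|\arg\lambda|\le\pi-2/\sqrt K$, which improves on Kellogg's bound whenever $N>\frac\pi2\sqrt K$. Next, we add a dyadic memory to the algorithm of [3]. For linear systems with zero convex terms it gains one digit in $\exp(O(\sqrt K))$ iterations (Theorem 4.2). Finally, we show that on this class every method with common coefficients needs $\exp(\Omega(\sqrt K))$ iterations (Theorem 5.1). We have not found these results in the literature.

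Several tools are borrowed. Our extremal matrices are hidden Z-matrices [13], of the kind that arises from discounted games [9]. The algorithm is a form of nested parameter continuation (compare [8]), and its linear version is Runge's pole-shifting argument. Theorem 4.1, on nonlinear systems, is a direct application of that method and is included for completeness. The passage from spectral sets to iteration bounds follows [2, 6, 12].

## 2. Formulations and preliminaries

Let $I=\{1,\dots,N\}$, let $H_i$ be nonzero real Hilbert spaces, and give $H=\prod_{i\in I}H_i$ the norm $\|x\|_*=\sum_i\|x_i\|$. Lipschitz constants and operator norms refer to this norm unless stated otherwise. We write $a_+=\max\{a,0\}$, and $\sqrt\lambda$ is a square root with nonnegative real part.

The problem of [3] is to find $x\in H$ such that
$$\langle F_i(x),\eta_i(y_i,x_i)\rangle+b_i(x_i,y_i)-b_i(x_i,x_i)\ge0,\qquad\forall y_i\in H_i,\ i\in I. \tag{2.1}$$

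**Remark 2.1.** In [3] the kernel $\eta_i$ is $\sigma_i$-strongly monotone, $\delta_i$-Lipschitz and affine in its second argument, and it satisfies $\eta_i(x,z)=\eta_i(x,y)+\eta_i(y,z)$. Hence $\eta_i(y,x)=A_i(y-x)$ with $A_i$ linear, bounded and invertible.

The bifunction $b_i$ is linear in its first argument, convex in its second, and satisfies $b_i(u,v)\le\gamma_i\|u\|\|v\|$. Both $b_i(u,\cdot)$ and $-b_i(u,\cdot)=b_i(-u,\cdot)$ are then convex, so $b_i(u,v)=\langle C_iu,v\rangle$ with $C_i$ bounded and linear.

Put $u_i=A_ix_i$ and $\tilde F_i(u)=F_i(x)+(A_i^*)^{-1}C_ix_i$. Then (2.1) becomes $\tilde F(u)=0$, and Algorithm 3.1 of [3] becomes $u^{n+1}=u^n-\rho\tilde F(u^n)$.

We therefore normalize the kernels to $y_i-x_i$, absorb $b_i$ into $F_i$, and admit in addition proper lower semicontinuous convex terms $\varphi_i$. Given $q\in H$, our system is
$$\langle F_i(x)-q_i,\,y_i-x_i\rangle+\varphi_i(y_i)-\varphi_i(x_i)\ge0,\qquad\forall y_i\in H_i,\ i\in I. \tag{2.2}$$
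Equivalently, $q-F(x)\in\partial\varphi(x):=\prod_i\partial\varphi_i(x_i)$.

**Definition 2.1.** Let $m>0$. A mapping $F:H\to H$ is *$m$-stable* if, for every choice of $\varphi_1,\dots,\varphi_N$, any solutions $x,x'$ of (2.2) with right-hand sides $q,q'$ satisfy
$$m\|x-x'\|_*\le\|q-q'\|_* .$$

For $v,x\in H$ put
$$[v,x]=\sum_{i:\,x_i\ne0}\frac{\langle v_i,x_i\rangle_+}{\|x_i\|}.$$

**Lemma 2.1.** *$F$ is $m$-stable if and only if*
$$[F(x)-F(x'),\,x-x']\ge m\|x-x'\|_*,\qquad\forall x,x'\in H. \tag{2.3}$$
*In that case*
$$m\|x-x'\|_*\le\|F(x)-F(x')+s\|_*\quad\text{whenever }\langle s_i,x_i-x_i'\rangle\ge0\text{ for all }i. \tag{2.4}$$

*Proof.* If $\langle s_i,x_i\rangle\ge0$ for all $i$, then $[v,x]\le[v+s,x]\le\|v+s\|_*$. So (2.3) implies (2.4). Since each $\partial\varphi_i$ is monotone, (2.4) implies stability.

Conversely, fix $x,x'$. Let $e_i$ be the unit vector in the direction of $x_i-x_i'$, or $0$ if $x_i=x_i'$. Put
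$$q_i=\langle F_i(x)-F_i(x'),e_i\rangle_+\,e_i,\qquad a_i=q_i-F_i(x),\qquad a_i'=-F_i(x').$$
Then $\langle a_i-a_i',x_i-x_i'\rangle\ge0$. With $c_i=(x_i+x_i')/2$, the function
$$\varphi_i(y)=\max\{\langle a_i,y-c_i\rangle,\langle a_i',y-c_i\rangle\}$$
therefore has $a_i\in\partial\varphi_i(x_i)$ and $a_i'\in\partial\varphi_i(x_i')$. Thus $x$ and $x'$ solve (2.2) with right-hand sides $q$ and $0$. As $\|q\|_*$ is the left side of (2.3), stability gives (2.3). $\square$

In particular, an $m$-stable $L$-Lipschitz mapping has $K:=L/m\ge1$.

**Lemma 2.2.** *Let $H_i=\mathbb R$ for all $i$. A matrix $M$ is $m$-stable if and only if, for every diagonal matrix $D\ge0$, the matrix $M+D$ is invertible and $\|(M+D)^{-1}\|_1\le1/m$.*

*Proof.* Necessity follows from (2.4) with $x'=0$ and $s=Dx$.

For sufficiency, suppose first that $x$ has no zero entry, and take $d_i=(-(Mx)_i/x_i)_+$. Then $[Mx,x]=\|(M+D)x\|_1\ge m\|x\|_1$.

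For general $x$, replace each zero entry by $\pm t$, choosing the sign opposite to that of $(Mx)_i$ when $(Mx)_i\neq0$. The resulting vectors $x^t$ satisfy $[Mx^t,x^t]\to[Mx,x]$ as $t\downarrow0$. $\square$

So a matrix is stable exactly when it is a P-matrix, and its best modulus is $1/\beta_1(M)$, where
$$\beta_p(M)=\sup_{D\ge0}\|(M+D)^{-1}\|_p$$
is the perturbation constant of Chen and Xiang [4].

**Remark 2.2.** The systems of [3, Theorem 4.1] are stable. There $F_i$ is $\alpha_i$-$\eta_i$-strongly monotone in $x_i$ and $\beta_{ij}$-Lipschitz in $x_j$. With $c_i=\delta_i/\sigma_i^2$, the convergence proof rests on the existence of $\theta<1$ such that, for all $i$,
$$c_i\sqrt{\delta_i^2-2\rho\alpha_i+\rho^2\beta_{ii}^2}+\frac{\rho\gamma_i}{\sigma_i^2}+\rho\sum_{j\ne i}c_j\beta_{ji}\le\theta.$$
Since $\alpha_i\le\delta_i\beta_{ii}$, the square root is at least $\delta_i-\rho\alpha_i/\delta_i$. Using $\delta_i\ge\sigma_i$, we get
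$$\frac{\alpha_i-\gamma_i}{\sigma_i^2}-\sum_{j\ne i}c_j\beta_{ji}\ge\frac{1-\theta}{\rho}.$$
The $i$th term of $[\tilde F(u)-\tilde F(u'),u-u']$ is at least
$$\frac{\alpha_i-\gamma_i}{\delta_i}\|x_i-x_i'\|-\sum_{j\ne i}\beta_{ij}\|x_j-x_j'\|.$$
Summing with the weights $c_i$ shows that $\tilde F$ is stable with $m=(1-\theta)/(\rho\max_ic_i\max_i\delta_i)$.

## 3. The spectrum of a stable linear system

We give the complexification $H_{\mathbb C}$ the norm
$$\|z\|_{\mathbb C}=\frac14\int_0^{2\pi}\|\operatorname{Re}(e^{\mathrm i\tau}z)\|_*\,d\tau .$$
This is a complete complex norm that agrees with $\|\cdot\|_*$ on $H$. Real operators keep their norms when extended to $H_{\mathbb C}$. Put
$$\chi(\lambda)=\frac{|\lambda|+\operatorname{Re}\lambda}{2}=(\operatorname{Re}\sqrt\lambda)^2 .$$
The function $\chi$ is convex. Its level set $\chi=m$ is the parabola $(\operatorname{Im}\lambda)^2=4m(m-\operatorname{Re}\lambda)$.

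The first theorem shows that stability under real perturbations implies invertibility under complex ones, which may differ from one component to the next.

**Theorem 3.1.** *Let $M$ be a bounded linear $m$-stable operator on $H$. Let $\lambda_1,\dots,\lambda_N\in\mathbb C$ satisfy $\chi(\lambda_i)\le\mu<m$, and put $\Lambda z=(\lambda_iz_i)_{i\in I}$. Then $M-\Lambda$ is invertible on $H_{\mathbb C}$ and*
$$\|(M-\Lambda)^{-1}\|\le\frac1{m-\mu}. \tag{3.1}$$
*In particular, every $\lambda$ in the spectrum of $M$ satisfies $\operatorname{Re}\sqrt\lambda\ge\sqrt m$.*

*Proof.* Fix $z\in H_{\mathbb C}$ and put $f=(M-\Lambda)z$. Define
$$x(\tau)=\operatorname{Re}(e^{\mathrm i\tau}z),\qquad y_i(\tau)=\operatorname{Re}(e^{\mathrm i\tau}\lambda_iz_i)=(\operatorname{Re}\lambda_i)\,x_i(\tau)+(\operatorname{Im}\lambda_i)\,x_i'(\tau).$$
Then $Mx(\tau)=y(\tau)+\operatorname{Re}(e^{\mathrm i\tau}f)$, and (2.3) gives
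$$m\|x(\tau)\|_*\le[y(\tau),x(\tau)]+\|\operatorname{Re}(e^{\mathrm i\tau}f)\|_* . \tag{3.2}$$

Suppose $z_i\ne0$. The function $n_i(\tau)=\|x_i(\tau)\|$ is Lipschitz and periodic, and it has at most two zeros in $[0,2\pi)$. Away from these zeros,
$$g_i:=\frac{\langle y_i,x_i\rangle}{n_i}=(\operatorname{Re}\lambda_i)\,n_i+(\operatorname{Im}\lambda_i)\,n_i'.$$
Also $\|y_i(\tau)\|=|\lambda_i|\,n_i(\tau+\arg\lambda_i)$. Integrating over a period, we obtain
$$\int g_i=\operatorname{Re}\lambda_i\int n_i,\qquad\int|g_i|\le\int\|y_i\|=|\lambda_i|\int n_i .$$
Since $(g_i)_+=(|g_i|+g_i)/2$, it follows that $\int(g_i)_+\le\chi(\lambda_i)\int n_i$. Integration of (3.2) now yields
$$(m-\mu)\|z\|_{\mathbb C}\le\|(M-\Lambda)z\|_{\mathbb C}. \tag{3.3}$$

Put $\Lambda_0=-(\|M\|+1)\,\mathrm{Id}$, so that $M-\Lambda_0$ is invertible. The function $\chi$ is convex and vanishes on the negative axis, so (3.3) holds along the whole segment from $\Lambda_0$ to $\Lambda$. By the method of continuity, $M-\Lambda$ is invertible, and (3.3) gives (3.1). $\square$

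Since $\chi(\lambda)=|\lambda|\cos^2(\frac12\arg\lambda)$, every spectral value satisfies
$$|\arg\lambda|\le\pi-2\arcsin\sqrt{m/|\lambda|}.$$
Applying the theorem to $M$ and $M^{\mathsf T}$, we see that every eigenvalue $\lambda$ of a P-matrix $M$ satisfies
$$\min\{\beta_1(M),\beta_\infty(M)\}\ge\frac{2}{|\lambda|+\operatorname{Re}\lambda}.$$

We turn to sharpness. Let $S$ be the cyclic shift on $\mathbb R^\nu$, given by $(Sx)_k=x_{k+1}$. Put $\omega=2\pi/\nu$ and $z^\omega=(e^{\mathrm ik\omega})_{k=1}^\nu$, so that $Sz^\omega=e^{\mathrm i\omega}z^\omega$.

**Lemma 3.1.** *Let $U,V$ be integer powers of $S$, and let $a>0$, $b\ge0$ and $0\le\gamma<1$. Then*
$$M=\big(a\,\mathrm{Id}+b(\mathrm{Id}-U)\big)(\mathrm{Id}-\gamma V)^{-1}$$
*satisfies $\beta_1(M),\beta_\infty(M)\le(1+\gamma)/a$. In particular, $M$ is $a/(1+\gamma)$-stable.*

*Proof.* Let $D\ge0$ be diagonal, and write $x=(\mathrm{Id}-\gamma V)v$. Choose $i$ with $|v_i|=\|v\|_\infty$. After a change of sign we may assume $v_i\ge0$. Then
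$$x_i\ge0,\qquad(Mx)_i=av_i+b\big(v_i-(Uv)_i\big)\ge a\|v\|_\infty .$$
Hence $\|(M+D)x\|_\infty\ge a\|v\|_\infty\ge a\|x\|_\infty/(1+\gamma)$, which bounds $\beta_\infty(M)$.

All the factors commute, so $M^{\mathsf T}$ has the same form as $M$. Thus $\beta_1(M)=\beta_\infty(M^{\mathsf T})$ obeys the same bound, and Lemma 2.2 applies. $\square$

**Theorem 3.2.** *Every $\lambda\in\mathbb C$ with $\operatorname{Re}\sqrt\lambda>\sqrt m$ is an eigenvalue of a real $m$-stable circulant matrix.*

*Proof.* Let $c>0$, and write $c=\cot(\xi/2)$ with $0<\xi<\pi$. In Lemma 3.1 take
$$U=S^{-1},\quad V=S^k,\quad k=\lfloor\xi/\omega\rfloor,\quad a=2m,\quad b=2mc/\omega,\quad\gamma=1-1/\nu.$$
The resulting matrix is $m$-stable. Its eigenvalue on $z^\omega$ is
$$\frac{2m\big(1+c(1-e^{-\mathrm i\omega})/\omega\big)}{1-\gamma e^{\mathrm ik\omega}}\ \longrightarrow\ \frac{2m(1+\mathrm ic)}{1-e^{\mathrm i\xi}}=m(1+\mathrm ic)^2\qquad(\nu\to\infty),$$
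because $1/(1-e^{\mathrm i\xi})=\frac12(1+\mathrm i\cot(\xi/2))$. The points $m(1+\mathrm ic)^2$ fill the upper half of the parabola $\chi=m$.

Now let $\chi(\lambda)>m$ and $\operatorname{Im}\lambda>0$. The point $\lambda'$ of the parabola with the same imaginary part has $\operatorname{Re}\lambda'<\operatorname{Re}\lambda$. By the first step, there are $m$-stable circulants $M$ with an eigenvalue $\lambda''$ arbitrarily close to $\lambda'$ and with $0<\operatorname{Im}\lambda''<\operatorname{Im}\lambda$.

When $\lambda''$ is close enough to $\lambda'$, we can write $\lambda=s\lambda''+t$ with $s>1$ and $t>0$. The matrix $sM+t\,\mathrm{Id}$ is $m$-stable by (2.3), and it has the eigenvalues $\lambda$ and $\bar\lambda$. For real $\lambda>m$, take $\lambda\,\mathrm{Id}$. $\square$

## 4. Auxiliary problems, an iterative algorithm and its convergence

Let $F$ be $m$-stable and $L$-Lipschitz. Put $K=L/m$ and $\rho=1/(8L)$. For $u\in H$, the *system of auxiliary problems* asks for $x\in H$ such that
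$$\langle x_i-u_i,\,y_i-x_i\rangle+\rho\varphi_i(y_i)-\rho\varphi_i(x_i)\ge0,\qquad\forall y_i\in H_i,\ i\in I. \tag{4.1}$$
Its unique solution is given by the proximal mappings of the functions $\rho\varphi_i$, and it satisfies $(u-x)/\rho\in\partial\varphi(x)$.

**Algorithm 4.1.** Fix an integer $J\ge1$ and a point $x^0$ at which there is some $s^0\in\partial\varphi(x^0)$. For $n\ge0$ and $1\le j\le J$, let $n_j=2^{j-1}\lfloor n/2^{j-1}\rfloor$. Define $x^{n+1}$ as the solution of (4.1) with $u$ equal to
$$u^n=\sum_{j=1}^J\frac{2(J-j)+1}{J^2}\,x^{n_j}-\rho\big(F(x^n)-q\big).$$

The weights sum to one. For $J=1$ and $\varphi=0$, this is the iteration of [3].

The following notation serves both convergence proofs. Put
$$t_j=8L(1-j/J)^2,\qquad h_j=t_{j-1}-t_j,$$
so that the $j$th weight is $\rho h_j$. Put also
$$s^{n+1}=(u^n-x^{n+1})/\rho,\qquad a^n=F(x^n)+s^n-q.$$

For $0\le j\le J$, a *$j$-block* consists of the $2^j$ steps that start at a multiple of $2^j$. The vector $y=\sum_{l>j}h_lx^{n_l}$ is the same for all steps of a $j$-block. We define the *residuals* of the block by
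$$r^n=a^n+t_jx^n-y,$$
using this same $y$ at the final point of the block as well.

For a $0$-block, which is a single step from $n$ to $n+1$, we have $t_0x^{n+1}+s^{n+1}=y-F(x^n)+q$. Hence
$$r^n=t_0(x^n-x^{n+1})+s^n-s^{n+1},\qquad r^{n+1}=F(x^{n+1})-F(x^n). \tag{4.2}$$

For $j\ge1$, a $j$-block consists of two $(j-1)$-blocks. Suppose one of them leads from $p$ to $p'$. Its own residuals are $\tilde r^n=r^n+h_j(x^n-x^p)$, so
$$\tilde r^p=r^p,\qquad r^{p'}=\tilde r^{p'}-h_j(x^{p'}-x^p), \tag{4.3}$$
$$\tilde r^{p'}-\tilde r^p=F(x^{p'})-F(x^p)+s^{p'}-s^p+t_{j-1}(x^{p'}-x^p). \tag{4.4}$$

Finally, the residuals of a $J$-block are the vectors $a^n$.

**Theorem 4.1.** *Let $F$ be $m$-stable and $L$-Lipschitz. For all $\varphi$ and $q$, system (2.2) has a unique solution $x^*$. If $J\ge80K$, then*
$$\|x^{k2^J}-x^*\|_*\le4^{-k}\|a^0\|_*/m,\qquad k\ge0.$$

*Proof.* Let $J\ge80K$. We show by induction on $j$ that each $j$-block multiplies the norm of its residual by at most $1/4$.

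For $j=0$, monotonicity of $\partial\varphi_i$ and (4.2) give $t_0\|x^{n+1}-x^n\|_*\le\|r^n\|_*$. Hence $\|r^{n+1}\|_*\le\frac18\|r^n\|_*$.

For $j\ge1$, the induction hypothesis, (4.4) and (2.4) give $m\|x^{p'}-x^p\|_*\le\frac54\|r^p\|_*$. Since $h_j\le16L/J\le m/5$, (4.3) yields $\|r^{p'}\|_*\le\frac12\|r^p\|_*$. The two halves of the block together give the factor $1/4$.

Thus $\|a^{k2^J}\|_*\le4^{-k}\|a^0\|_*$. By (2.4), the sequence $(x^{k2^J})$ is Cauchy. If $x^*$ is its limit, then $s^{k2^J}\to q-F(x^*)$. The graph of $\partial\varphi$ is closed, so $x^*$ solves (2.2). Uniqueness and the estimate follow from (2.4). $\square$

For linear equations, Theorem 3.1 allows far fewer levels. The case $\varphi=0$ covers the systems (2.1) of Remark 2.1 that have affine $F_i$ and are stable.

**Theorem 4.2.** *Let $F=M$ be linear and $m$-stable, with $\|M\|\le L$, and let $\varphi=0$. If $J\ge57\sqrt K$, then*
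$$\|x^{k2^J}-x^*\|_*\le5K\,4^{-k}\|x^0-x^*\|_*,\qquad k\ge0.$$

*Proof.* Define polynomials by
$$P_0(\lambda)=-\frac\lambda{t_0},\qquad Q_j(\lambda)=\frac{1-P_{j-1}(\lambda)}{\lambda+t_{j-1}},\qquad P_j=(P_{j-1}+h_jQ_j)^2 .$$
By induction, $P_j(-t_j)=1$, so each $Q_j$ is indeed a polynomial.

We claim that a $j$-block multiplies its residual by $P_j(M)$. Here $s^n=0$, so for $j=0$ the claim is (4.2). Let $j\ge1$. The induction hypothesis, (4.4) and the injectivity of $M+t_{j-1}$ give $x^{p'}-x^p=-Q_j(M)r^p$. Then (4.3) gives
$$r^{p'}=(P_{j-1}+h_jQ_j)(M)\,r^p,$$
and the claim follows. Since $a^n=M(x^n-x^*)$, we conclude that
$$x^{k2^J}-x^*=P_J(M)^k(x^0-x^*). \tag{4.5}$$

Let $\Sigma=\{\lambda:|\lambda|\le2L,\ \operatorname{Re}\sqrt\lambda\ge\frac12\sqrt m\}$. For $\lambda\in\Sigma$ and $t>0$,
$$|\lambda+t|=|\sqrt\lambda+\mathrm i\sqrt t|\,|\sqrt\lambda-\mathrm i\sqrt t|\ge\tfrac12\sqrt{mt},$$
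because both factors are at least $\frac12\sqrt m$ and one of them is at least $\sqrt t$. Also $h_j\le2\sqrt{8Lt_{j-1}}/J$. Therefore
$$\frac{h_j}{|\lambda+t_{j-1}|}\le\frac{4\sqrt{8K}}J\le\frac15 .$$
On $\Sigma$ we have $|P_0|\le\frac14$. If $|P_{j-1}|\le\frac14$ there, then $|P_j|\le(\frac14+\frac15\cdot\frac54)^2=\frac14$. Hence $|P_J|\le\frac14$ on $\Sigma$.

By Theorem 3.1, the spectrum of $M$ lies in the interior of $\Sigma$. The resolvent has norm at most $4/(3m)$ on the parabolic part of $\partial\Sigma$, and at most $1/L\le1/m$ on the circular part.

The set $\Sigma$ is the image under $w\mapsto w^2$ of a convex subset of a half-disc of radius $\sqrt{2L}$. So $\partial\Sigma$ has length at most $4(\pi+2)L$. The Riesz–Dunford formula gives
$$\|P_J(M)^k\|\le\frac{4(\pi+2)L}{2\pi}\cdot\frac4{3m}\,4^{-k}\le5K\,4^{-k},$$
and (4.5) completes the proof. $\square$

**Remark 4.1.** Let $F$ be $m$-stable, $L$-Lipschitz and Fréchet differentiable at $x^*$, and let $\varphi=0$. Passing to the limit in (2.3) along rays shows that $M=F'(x^*)$ is $m$-stable. For $J\ge57\sqrt K$, the derivative at $x^*$ of the mapping $x^0\mapsto x^{2^J}$ is $P_J(M)$, whose spectral radius is at most $1/4$. So the smaller value of $J$ also suffices for local linear convergence on such nonlinear systems.

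## 5. A lower bound for methods with a common step

Let $\varphi=0$ and $F=M$. A *common-step method* is any rule producing iterates with
$$x^{n+1}\in x^0+\operatorname{span}\{Mx^k-q:0\le k\le n\}.$$
The coefficients may depend on $M$ and $q$ in any way. This class contains Algorithm 4.1, the algorithm of [3] in the variables of Remark 2.1, the extragradient method, Anderson acceleration and GMRES.

For an integer $\nu\ge8$, put
$$E=\{\tau e^{\mathrm i\theta}:\tfrac13\le\tau\le1,\ |\theta|\le\pi-4\pi/\nu\},\qquad g=10e^{-\nu/22}.$$

**Lemma 5.1.** *For each $n\ge1$ there are points $\lambda_1,\dots,\lambda_{n+2}\in E$ with $\operatorname{Im}\lambda_l\ge0$, and weights $\mu_l\ge0$ with sum one, such that*
$$\sum_l\mu_l|P(\lambda_l)|\ge e^{-ng}|P(0)|$$
*for every real polynomial $P$ of degree at most $n$.*

*Proof.* We first show that
$$|P(0)|\le e^{ng}\max_E|P|. \tag{5.1}$$
Normalize so that $\max_E|P|=1$, and put $v=\frac1n\ln|P|$, which is subharmonic.

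Bernstein's lemma [16] states that a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded at $\zeta\in\mathbb C$ by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^n$. We apply it to the segment $[\frac13,1]\subset E$, with $\zeta=3\lambda-2$. This gives $v\le\ln11<2.4$ on the closed unit disc.

Parametrize the gap in $E$ by
$$\lambda=-3^{-1/2}e^{s+\mathrm i\psi},\qquad|s|\le s_0=\tfrac12\ln3,\quad|\psi|\le4\pi/\nu.$$
On this rectangle consider the harmonic function
$$h(s,\psi)=4.8\,\frac{\cosh(\nu s/12)\cos(\nu\psi/12)}{\cosh(\nu s_0/12)} .$$
The cosine is at least $1/2$ throughout. On the sides $|\psi|=4\pi/\nu$ we have $v\le0\le h$, and on the sides $|s|=s_0$ we have $v\le2.4\le h$. Hence $v\le h$ in the rectangle. For $s=0$ this gives
$$v\le9.6\,e^{-\nu\ln3/24}\le g .$$
The rest of the circle $|\lambda|=3^{-1/2}$ lies in $E$, where $v\le0$. The maximum principle now gives $v(0)\le g$, which is (5.1).

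The real polynomials of degree at most $n$ form a space of dimension $n+1$. In its dual, consider the convex hull of the functionals $P\mapsto\operatorname{Re}(\zeta P(\lambda))$, where $|\zeta|=1$, $\lambda\in E$ and $\operatorname{Im}\lambda\ge0$. This hull is compact. Its support function is $\max_E|P|$, because $|P(\bar\lambda)|=|P(\lambda)|$.

By (5.1), the hull contains the functional $P\mapsto e^{-ng}P(0)$. Carathéodory's theorem expresses this functional as a convex combination of $n+2$ of the generating functionals, and the lemma follows. $\square$

**Theorem 5.1.** *Let $K\ge64$, $\nu=\lfloor\sqrt K\rfloor$ and $n\ge1$. There are $N\le(n+2)\nu$, a $(3/K)$-stable real $N\times N$ matrix $M$ with $\|M\|_1\le3$, and $q\ne0$, such that every common-step method started at $x^0=0$ satisfies*
$$\|x^n-x^*\|_*\ge\tfrac12\exp\big(-10\,n\,e^{-\nu/22}\big)\,\|x^0-x^*\|_* .$$

*Proof.* Let $\omega=2\pi/\nu$. For $0\le\gamma\le\cos\omega$, put
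$$B_\gamma=(\mathrm{Id}-\gamma S^{-1})(\mathrm{Id}-\gamma S)^{-1}=-\gamma S^{-1}+(1-\gamma^2)(\mathrm{Id}-\gamma S)^{-1}.$$
The second expression gives $\|B_\gamma\|_1\le1+2\gamma\le3$. By Lemma 3.1 with $a=1-\gamma$ and $b=\gamma$, the matrix $B_\gamma$ is stable with modulus
$$\frac{1-\gamma}{1+\gamma}\ge\tan^2\frac\pi\nu\ge\frac{\pi^2}{\nu^2}\ge\frac9K .$$

The eigenvalue of $B_\gamma$ on $z^\omega$ is $\exp(2\mathrm i\arg(1-\gamma e^{-\mathrm i\omega}))$. At $\gamma=\cos\omega$ we have $1-\gamma e^{-\mathrm i\omega}=\sin\omega\,e^{\mathrm i(\pi/2-\omega)}$. So, as $\gamma$ runs from $0$ to $\cos\omega$, the argument of the eigenvalue takes every value from $0$ to $\pi-4\pi/\nu$.

Consequently each point $\lambda_l$ of Lemma 5.1 is the eigenvalue on $z^\omega$ of a matrix $M_l=\tau_lB_{\gamma_l}$ with $\frac13\le\tau_l\le1$. Put
$$M=\bigoplus_lM_l,\qquad x^*=\bigoplus_l\mu_l\operatorname{Re}z^\omega,\qquad q=Mx^*.$$
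Then $\|M\|_1\le3$, the matrix $M$ is $(3/K)$-stable by (2.3), and $0<\|x^*\|_*\le\nu$.

For a common-step method, $x^n$ lies in the span of $q,Mq,\dots,M^{n-1}q$. Hence $x^*-x^n=P(M)x^*$ for a real polynomial $P$ of degree at most $n$ with $P(0)=1$. The $l$th block of this vector is $\mu_l\operatorname{Re}(P(\lambda_l)z^\omega)$. For every real $\psi$,
$$\sum_{k=1}^\nu|\cos(k\omega+\psi)|\ge\sum_{k=1}^\nu\cos^2(k\omega+\psi)=\frac\nu2 .$$
Therefore
$$\|x^n-x^*\|_*\ge\frac\nu2\sum_l\mu_l|P(\lambda_l)|\ge\frac12e^{-ng}\|x^*\|_*. \qquad\square$$

Let $\mathcal N(K,\varepsilon)$ be the least $n$ with the following property. For every $N$ and $H$, every linear $m$-stable $M$ with $\|M\|\le Km$, and all $q$ and $x^0$, some common-step method achieves $\|x^n-x^*\|_*\le\varepsilon\|x^0-x^*\|_*$. Theorems 4.2 and 5.1 give the following bounds.

**Corollary 5.1.** *For $K\ge64$ and $0<\varepsilon<1/2$,*
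$$\frac1{10}\,e^{\lfloor\sqrt K\rfloor/22}\ln\frac1{2\varepsilon}\ \le\ \mathcal N(K,\varepsilon)\ \le\ 2^{\lceil57\sqrt K\rceil}\Big\lceil\log_4\frac{5K}\varepsilon\Big\rceil .$$
*In particular, for each fixed $\varepsilon<1/2$, $\ \ln\mathcal N(K,\varepsilon)=\Theta(\sqrt K)$ as $K\to\infty$.*

**Remark 5.1.** The lower bound also holds in the Euclidean norm. The estimates for $M$ and $(M+D)^{-1}$ in the last proof hold in both the $1$-norm and the $\infty$-norm, and hence in the $2$-norm. If $\mu_l$ is replaced by $\sqrt{\mu_l}$ in the definition of $x^*$, then
$$\frac{\|x^n-x^*\|_2^2}{\|x^*\|_2^2}=\sum_l\mu_l|P(\lambda_l)|^2\ge e^{-2ng}.$$

**Remark 5.2.** Theorem 5.1 concerns common-step methods only. Its examples are easy for a method that treats their diagonal blocks separately, and we do not know whether unrestricted methods admit a bound that is polynomial in $K$ and independent of $N$. For nonlinear systems, or for general convex terms, our results leave a gap between the lower exponent $\sqrt K$ and the upper exponent $K$ of Theorem 4.1.
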